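# Additive structure of the spectrum and the ε-entropy of translation-invariant kernel classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a continuous translation-invariant Mercer kernel on a compact set $\Omega\subset\mathbb R^n$ with nonempty interior. Eigenvalues bound from below the $\varepsilon$-entropy of the unit ball of its RKHS in $C(\Omega)$, but they do not determine it. We show that the missing information is the additive structure of the frequencies.

For every such kernel we prove non-asymptotic lower and upper bounds in which eigenvalues are multiplied by a power of one parameter, computed from additive energies. The exponents are $1$ and any $q>2$, and both are optimal. Consequently, the eigenvalue bound is sharp essentially when the spectral level sets are unions of boundedly many approximate groups.

If the spectral measure decreases along rays, we close the gap and obtain a formula for the order of the entropy. Applications include arithmetic spectra and mixtures of ridge kernels.

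## 1 Introduction and main results

Covering numbers of a ball of a reproducing kernel Hilbert space (RKHS) in the supremum norm are a standard measure of capacity for kernel methods [2, 3]. They also govern the small deviations of the Gaussian process with the same kernel [4, 5]. One would like to read them off the spectrum of the kernel.

Takhanov [1] gave bounds of this kind in $L_p$. For $p=\infty$ his lower bound involves only eigenvalues, while his upper bound also involves the remainder of the Mercer series. We ask when the eigenvalue bound is the truth, and what replaces it otherwise.

### 1.1 ε-entropy of a translation-invariant kernel class

By Bochner's theorem, a continuous translation-invariant Mercer kernel on $\mathbb R^n$ has the form
$$K(x,y)=\int\cos\langle x-y,\xi\rangle\,d\mu(\xi)$$
for a finite measure $\mu$. We restrict $K$ to $\Omega$ and assume, after a translation, that $0$ is an interior point.

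**Proposition 1** ([3, Theorem 4.21]). *The RKHS $\mathcal H_K$ consists of the functions $f(x)=\mathrm{Re}\int e^{i\langle x,\xi\rangle}g(\xi)\,d\mu(\xi)$ with $g\in L_2(\mu;\mathbb C)$. The norm of $f$ is the least norm of such a $g$.*

Let $\mathcal H(\varepsilon,\mathcal F)$ be the logarithm of the least number of sup-norm balls of radius $\varepsilon$ covering $\mathcal F$. For the unit ball of $\mathcal H_K$ in $C(\Omega)$ we write $\mathcal H(\varepsilon)$. For $k\in\mathbb Z^n$ put
$$Q_k=k+[-\tfrac12,\tfrac12)^n,\qquad\lambda_k=\mu(Q_k),\qquad\Lambda_\varepsilon=\{k:\lambda_k\ge\varepsilon^2\},\qquad m_\varepsilon=|\Lambda_\varepsilon|.$$
If $\mu$ is symmetric and supported on $\mathbb Z^n$, then the $\lambda_k$ are the Mercer eigenvalues on the torus, and $m_\varepsilon$ is essentially the counting function of [1].

For Sobolev kernels $\mathcal H(\varepsilon)$ has the order $m_\varepsilon$ [6]. For their tensor products an extra logarithm appears. The upper bounds are in [9, 10], and the lower bounds for $n=2$ are in [7, 8]. The case $n\ge3$ was recently settled by Bilyk, Neumayer and Ullrich [11]; see also [12, 13]. These results concern hyperbolic crosses. Mourtada [14] characterizes general Gaussian small deviations by covering numbers and local widths of a convex hull, which remain to be computed for a given kernel.

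**Notations.** Constants $c,C$ and those implied by $\lesssim$ depend only on $n$, $\Omega$ and the fixed parameters $a,b,q,\varkappa$ below. The symbols $\ll,\asymp$ refer to $\varepsilon\to0$, and their constants may depend on $K$, as may all constants in the appendices. We fix $0<a<b<2$ and define the *envelope* of a function $M\ge 0$ by
$$M^*(\varepsilon)=\sup_{\delta>0}M(\delta)\min\{(\delta/\varepsilon)^a,(\delta/\varepsilon)^b\}.$$
Then $M^{**}=M^*$, and $M^*=M$ for $M(\varepsilon)=\varepsilon^{-r}$ with $a\le r\le b$. A *regular rate* is a function $h(\varepsilon)=\varepsilon^{-r}L(\varepsilon)$ with $0<r<2$ and $L$ slowly varying at $0$.

### 1.2 Main results

For a finite nonempty $A\subset\mathbb Z^n$, let $T_p(A)$ be the number of solutions of $k_1+\dots+k_p=k_1'+\dots+k_p'$ in $A$. Define
$$\kappa(A)=\min_{p\ge2}\ p\left(\frac{|A|^{2p-1}}{T_p(A)}\right)^{1/(2p-2)}.$$
This parameter is bounded for arithmetic progressions and large for unstructured sets. From $|A|^2\le T_2\le|A|^3$ and $T_p\le|A|^{2p-4}T_2$ we get
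$$\max\Big\{2,\ \tfrac12\log\frac{|A|^3}{T_2(A)}\Big\}\le\kappa(A)\le2\sqrt{|A|}.\tag{1}$$
We correct the counting function $m_\varepsilon=m^{(0)}_\varepsilon$ by setting
$$m^{(q)}_\varepsilon=\sup\{|A|:\ \lambda_k\,\kappa(A)^q\ge\varepsilon^2\text{ for all }k\in A\},\qquad\sup\emptyset=0.$$

**Theorem 1.** *Let $q>2$. For every translation-invariant kernel and every $\varepsilon>0$,*
$$c\,m^{(1)}_{C\varepsilon}\ \le\ \mathcal H(\varepsilon)\ \le\ C\,\big(m^{(q)}\big)^*(\varepsilon).$$

Nothing is assumed about $\mu$, and the constants do not depend on it. The theorem answers our first question as follows.

**Corollary 1.** *Suppose that $m_\varepsilon\asymp h(\varepsilon)$ for a regular rate $h$. Call $S\subset\mathbb Z^n$ $L$-structured if $|S|\le Lm_\varepsilon$ and $|S+S|\le L|S|$.*

*(a) If there is $L$ such that, for all small $\varepsilon$, $\Lambda_\varepsilon$ is covered by $L$ sets that are $L$-structured, then $\mathcal H(\varepsilon)\asymp m_\varepsilon$.*

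*(b) If $\mathcal H(\varepsilon)\asymp m_\varepsilon$, then for every $\beta>0$ there is $L$ such that, for all small $\varepsilon$, all but $\beta m_\varepsilon$ points of $\Lambda_\varepsilon$ can be covered in this way.*

*(c) Let $K_s=\sum_k\lambda_k^s\cos\langle k,x-y\rangle$. The entropy of $K_s$ has the order of its counting function for some $s\ge1$ if and only if there is $L$ such that $\kappa(A)\le L(m_\varepsilon/|A|)^L$ for all small $\varepsilon$ and all nonempty $A\subset\Lambda_\varepsilon$.*

By Freiman's theorem [15], structured sets are dense subsets of generalized arithmetic progressions of bounded rank.

**Remark 1.** The lower bound in Theorem 1 is false with any exponent greater than $1$, and the upper bound is false with any $q<2$ (Appendix B). So no single power of $\kappa$ gives the order for all kernels. We do not obtain an exact formula in that generality.

We do obtain one when $\mu$ is *unimodal*, meaning that for some $\varkappa\ge1$,
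$$\mu(B)\le\varkappa\,\mu(sB)\qquad\text{for all Borel }B\text{ and }\tfrac12\le|s|\le1.\tag{2}$$
Every even density that does not increase along rays satisfies (2) with $\varkappa=2^n$. The condition is preserved by linear maps and mixtures. It therefore allows singular measures, and level sets that are curved or fractal.

**Definition 1.** Let $\mathfrak E$ be the family of centered closed ellipsoids containing the unit ball. Let $v(E)$ be the product of the semi-axes of $E$, and put $r_t(E)=\log(e+v(E)/t)$. A set $A\subset\mathbb Z^n$ is *$t$-thin* if
$$|A\cap E|\le t\,r_t(E)\qquad\text{for all }E\in\mathfrak E.$$
A finite nonempty $A$ is *$\varepsilon$-scattered* if, with $\eta^2=\varepsilon^2/|A|$, we have $\lambda_k\ge\eta^2$ on $A$ and the set $\{k\in A:\lambda_k\le t\eta^2\}$ is $t$-thin for every $t\ge1$. Let $M_\varepsilon$ be the supremum of the sizes of $\varepsilon$-scattered sets.

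Note that $t\,r_t(E)$ increases with $t$, that $|E\cap\mathbb Z^n|\lesssim v(E)$, and that $M_\varepsilon\ge m_\varepsilon$.

**Theorem 2.** *If $\mu$ satisfies (2), then for every $\varepsilon>0$,*
$$c\,M_{C\varepsilon}\le\mathcal H(\varepsilon)\le C\,M^*(\varepsilon).$$
*The upper bound holds without (2).*

**Corollary 2.** *Under (2), for every regular rate $h$, we have $\mathcal H(\varepsilon)\asymp h(\varepsilon)$ if and only if $M_\varepsilon\asymp h(\varepsilon)$.*

**Remark 2.** Let $X$ be the centered Gaussian field with covariance $K$. By [4, 5], for $0<r<2$ the relation $\mathcal H(\varepsilon)\asymp\varepsilon^{-r}\log^\beta(1/\varepsilon)$ is equivalent to
$$-\log\mathbb P(\|X\|_\infty\le\varepsilon)\asymp\big(\varepsilon^{-r}\log^\beta(1/\varepsilon)\big)^{2/(2-r)}.$$
So Corollary 2 also determines these small deviation rates.

**Overview of the proofs.** For the upper bounds we split the spectrum greedily into blocks on which the supremum norm is controlled by few linear functionals (Sections 2 and 3). Finding a block from $\kappa$ alone requires a form of the Balog–Szemerédi–Gowers argument that loses almost nothing. We obtain it from the spectral gap of an extremal Markov chain.

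For the lower bounds we test random sums against Riesz products, which reduces the problem to counting additive relations (Section 4). Under (2) the frequencies may be moved at random along their rays. We show that many relations then survive only if the frequencies concentrate in an ellipsoid (Section 5). The corollaries are proved in Appendix A.

## 2 Upper bounds on the ε-entropy of blocks of frequencies

For $F\subset\mathbb Z^n$ let
$$\mathcal B[F]=\Big\{\sum_{k\in F}z_k\sqrt{\lambda_k}\,e^{i\langle k,x\rangle}:\ \sum|z_k|^2\le1\Big\},$$
with the supremum norm over $\mathbb R^n$.

**Definition 2.** A finite nonempty $P\subset\mathbb Z^n$ is a *block of price $\eta$* if there are $v_1,\dots,v_{N_P}\in\mathbb C^P$ such that, with $\ell_P=\log(e+N_P/|P|)$,
$$|v_j|\le\frac{\eta|P|}{\sqrt{\ell_P}},\qquad\Big\|\sum_{k\in P}z_k\sqrt{\lambda_k}\,e^{i\langle k,x\rangle}\Big\|_\infty\le\max_j|\langle z,v_j\rangle|\quad\text{for all }z\in\mathbb C^P.$$

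The next lemma uses the Gaussian volume argument of [4, 10].

**Lemma 1.** *Let $F$ be a disjoint union of blocks of price $\eta$, let $|F|\le N$, and let $u>1/2$. Then for all $h>0$,*
$$\mathcal H\big(C_u\,\eta\sqrt N\,(N/h)^u,\ \mathcal B[F]\big)\le h.$$

*Proof.* The seminorm $\|z\|_*=\sum_P\max_j|\langle z_P,v_{P,j}\rangle|$ dominates the supremum norm. Let $g$ be standard Gaussian in $\mathbb C^F=\mathbb R^{2|F|}$, and put $w=\log(e+8N/h)$.

The real part of $\langle g_P,v_{P,j}\rangle$ exceeds $2\sqrt w\,\eta|P|$ in modulus with probability at most $e^{-2w\ell_P}\le e^{-w-\ell_P}$. The same holds for the imaginary part. By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence, with $R=3\eta N\sqrt w$,
$$\mathbb P(\|g\|_*\le R)\ge\exp\Big(-4\sum_PN_Pe^{-w-\ell_P}\Big)\ge e^{-h/2}.$$
Translating a symmetric set by a vector of length at most $\sqrt h$ multiplies its Gaussian measure by at least $e^{-h/2}$. So the Euclidean ball of radius $\sqrt h$ contains at most $e^h$ points at mutual $\|\cdot\|_*$-distance greater than $2R$. This gives $\mathcal H(2R/\sqrt h,\mathcal B[F])\le h$, which proves the lemma for $h\le2N$.

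For $h>2N$, start from the $\|\cdot\|_*$-covering obtained with $N$ in place of $h$. By the volumetric bound in dimension $2N$, each of its balls is covered by $e^{h/2}$ balls whose radius is smaller by the factor $\min\{1,3e^{-h/4N}\}\le C_u(N/h)^u$. ∎

We also need the following consequence of [16], applied to an exact grid quadrature. Here $L_2$ refers to normalized measure on the torus.

**Proposition 2** (Batson–Spielman–Srivastava). *For a finite $\Gamma\subset\mathbb Z^n$ there are at most $8|\Gamma|$ points $y_l$ and weights $\beta_l\ge0$ such that $\|f\|_2^2\le\sum_l\beta_l|f(y_l)|^2\le9\|f\|_2^2$ for all trigonometric polynomials with spectrum in $\Gamma$.*

In the next proof, path counting comes from the Balog–Szemerédi–Gowers theorem [15]. The use of an extremal weight is related to Shkredov's eigenvalue method [18]. The last step is in the spirit of [17].

**Lemma 2.** *Let $q'>2$, and let $\lambda_k\le\sigma^2$ on a finite nonempty set $A$. Then $A$ contains a block of price $C_{q'}\,\sigma\,\kappa(A)^{q'/2}/\sqrt{|A|}$.*

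*Proof.* Constants here may depend on $q'$. Let $m=|A|$, let $p$ attain the minimum defining $\kappa=\kappa(A)$, and put $\rho=p/\kappa\le1$. Write $\mathbb E$ for averages over $A$.

Let $W$ be the law of the sum of $p$ independent uniform elements of $A$, and let $R(\xi)=\sum_\gamma W(\gamma)W(\gamma+\xi)$. Then $R$ is a probability distribution and $R(0)=\rho^{2p-2}/m$. The matrix $G(k,k')=R(k-k')/R(0)$ is positive semidefinite, with entries in $[0,1]$.

The sequence $I_j=T_j(A)/m^{2j}=\int|\mathbb E\, e^{i\langle k,x\rangle}|^{2j}dx$ is log-convex, and $I_1=1/m$. Hence
$$\mathbb E\,G(k,k')=I_{p+1}/I_p\ge(I_p/I_1)^{1/(p-1)}=\rho^2.$$

*Step 1: a Markov chain with a spectral gap.* Fix $r\in[3/2,2)$ whose conjugate exponent satisfies $r'<q'$. Let $\alpha\ge0$ maximize $\Theta=\mathbb E\,G(k,k')\alpha_k\alpha_{k'}$ subject to $\mathbb E\,\alpha_k^r=1$. Then $\Theta\ge\rho^2$ and $\mathbb E\,\alpha_k\le1$. On the support of $\alpha$, the first-order condition is
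$$\mathbb E_{k'}G(k,k')\alpha_{k'}=\Theta\,\alpha_k^{r-1}.$$
In particular $\alpha_k\le\rho^{-4}$. It also follows that
$$\mathsf p(k,k')=\frac{G(k,k')}{\Theta\,(\alpha_k\alpha_{k'})^{r-1}}$$
is a positive semidefinite Markov kernel with respect to the probability measure $\varpi(k)=\alpha_k^r/m$.

Replace $\alpha$ by $\alpha(1+s\phi)$, where $\int\phi\,d\varpi=0$. The quadratic form becomes $\Theta(1+s^2\langle\phi,\mathsf p\phi\rangle_\varpi)$. The squared $L_r$-norm becomes $1+(r-1)s^2\|\phi\|_\varpi^2+o(s^2)$. By maximality, the spectrum of $\mathsf p$ on mean-zero functions lies in $[0,r-1]$. The spectral expansion then gives, for the $j$-step kernel,
$$|\mathsf p_j(k,k')-1|\le(r-1)^{j-1}\sqrt{\mathsf p(k,k)\,\mathsf p(k',k')}.$$

Let $P_0=\{k:\alpha_k\ge\rho^2/8\}$. On $P_0$ we have $\mathsf p(k,k)\le64\rho^{-6}$, so $\mathsf p_j\ge1/2$ on $P_0\times P_0$ for some $j\lesssim\log(2/\rho)$. Expand $\mathsf p_j$ as a sum over paths. Each interior vertex $k''$ contributes the factor $\alpha_{k''}^{2-r}/m\le\rho^{-2}/m$. Therefore
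$$\tfrac12\le64\,\rho^{-(2p+2)j-2}\,m\,R^{*j}(k-k')\qquad(k,k'\in P_0).\tag{3}$$

*Step 2: a small sumset.* Put $U(\gamma)=\mathbb E\,[1_{P_0}(k)\,\alpha_kW(\gamma+k)]$. Restricting the quadratic form to $P_0$ loses at most $\rho^2/4$, so $\sum U^2\ge\frac34\Theta R(0)$. Also $\sum U\le1$. Thus the set $X=\{U\ge\Theta R(0)/4\}$ satisfies $\sum_XU^2\ge\Theta R(0)/2$.

For $\gamma\in X$ we have $\sum_{k'\in P_0}W(\gamma+k')\ge m\rho^4U(\gamma)\ge\rho^{2p+4}/4$. Together with (3), this gives for $k\in P_0$
$$(W*R^{*j})(k+\gamma)\ge\sum_{k'\in P_0}W(\gamma+k')R^{*j}(k-k')\ge\frac{(\rho/2)^{Cpj}}m.$$
Since $W*R^{*j}$ is a probability distribution, $\Gamma=P_0+X$ satisfies $\log(|\Gamma|/m)\lesssim p\log^2(2/\rho)$.

*Step 3: the block.* Let $u$ and $w$ be $U1_X$ and $W$, normalized in $\ell_2$. Put $d_k=\sum_\gamma u(\gamma)w(\gamma+k)\in[0,1]$. Then $\mathbb E[1_{P_0}\alpha_kd_k]\ge\sqrt{\Theta/2}\ge\rho/2$. By Hölder's inequality and integration of the distribution function,
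$$(\rho/2)^{r'}\le\mathbb E[1_{P_0}d_k^{r'}]\le\frac{r'}{r'-2}\ \sup_{0<d\le1}\frac{d^2\,|\{k\in P_0:d_k\ge d\}|}m.$$
So for some $d\in(0,1]$, the set $P=\{k\in P_0:d_k\ge d\}$ has $d^2|P|\gtrsim\rho^{r'}m$.

Let $f$ have spectrum in $P$, and define $\tilde f$ by dividing the $k$-th Fourier coefficient of $f$ by $d_k$. Put $u_x(y)=\sum u(\gamma)e^{i\langle\gamma,y-x\rangle}$, and define $w_x$ likewise. Then $f(x)=\int\tilde f\,u_x\overline{w_x}\,dy$. Both $\tilde fu_x$ and $e^{i\langle k,\cdot\rangle}u_x$, for $k\in P$, have spectrum in $\Gamma$. By Proposition 2,
$$|f(x)|^2\le\|\tilde fu_x\|_2^2\le\sum_l\beta_l|\tilde f(y_l)|^2|u_x(y_l)|^2\le9\max_l|\tilde f(y_l)|^2.$$
This provides at most $8|\Gamma|$ vectors of length at most $3\sigma\sqrt{|P|}/d$, and $\ell_P\lesssim p\log^2(2/\rho)$. The price is at most
$$\frac{3\sigma\sqrt{\ell_P}}{d\sqrt{|P|}}\lesssim\frac{\sigma\sqrt p\,\rho^{-r'/2}\log(2/\rho)}{\sqrt m}\lesssim\frac{\sigma\kappa^{q'/2}}{\sqrt m}.\qquad∎$$

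Write $\|\cdot\|_E$ for the norm with unit ball $E$, and $h_E(x)=\max_{\xi\in E}\langle\xi,x\rangle$ for its dual.

**Lemma 3.** *A finite set $A$ with $|A|>M_\delta$ contains a block of price $C\delta/\sqrt{|A|}$.*

*Proof.* Let $\eta=\delta/\sqrt{|A|}$. If $\lambda_k<\eta^2$ for some $k\in A$, take $P=\{k\}$. Otherwise there are $t\ge1$ and $E\in\mathfrak E$ such that $P=\{k\in A\cap E:\lambda_k\le t\eta^2\}$ has $|P|>t\,r_t(E)$.

For $f$ with spectrum in $P$, Bernstein's inequality gives $|f(x)-f(y)|\le h_E(x-y)\|f\|_\infty$. By comparing volumes, $[-\pi,\pi]^n$ has a $\frac12$-net of size $O(v(E))$ in the norm $h_E$. The maximum of $|f|$ on this net is at least $\|f\|_\infty/2$. We obtain vectors with $|v_j|^2\le4t\eta^2|P|$, and $\ell_P\lesssim r_t(E)\le|P|/t$. ∎

## 3 Proof of the main upper bounds

**Lemma 4.** *Suppose that, for all $\delta>0$, every finite $A$ with $|A|>M(\delta)$ contains a block of price $C\delta/\sqrt{|A|}$. Then $\mathcal H(\varepsilon)\lesssim M^*(\varepsilon)$.*

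*Proof.* Let $m>M^*(\varepsilon)$. For $j\ge0$ put
$$\delta_j=\varepsilon(m/2^j)^{1/b}\ \text{ if }2^j\ge m,\qquad\delta_j=\varepsilon(m/2^j)^{1/a}\ \text{ if }2^j<m.$$
Then $M(\delta_j)<2^j$.

Remove blocks one at a time from a finite set $F$. Whenever the remaining set has size in $[2^j,2^{j+1})$, remove a block of price $C\delta_j2^{-j/2}$. The union $F_j$ of the blocks removed at this stage has fewer than $2^{j+1}$ points.

Choose $\beta\in(0,1)$ and $u_2>u_1>1/2$ with $(1+\beta)u_1<1/b$ and $(1-\beta)u_2>1/a$. For $0<y\le1$, apply Lemma 1 to $F_j$ with
$$h_j=y\,m\,\min\{2^j/m,\ m/2^j\}^\beta,$$
using $u_1$ if $2^j\ge m$ and $u_2$ otherwise. Both the radii and the $h_j$ decay geometrically away from $2^j=m$. Since $\mathcal B[F]\subset\sum_j\mathcal B[F_j]$,
$$\mathcal H(C\varepsilon y^{-u_2},\mathcal B[F])\le Cmy.\tag{4}$$
As $\sum\lambda_k<\infty$, the tails of the series are uniformly small, so (4) also holds for $F=\mathbb Z^n$.

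Let $f$ be as in Proposition 1, with $\|g\|_2\le1$. Taylor expansion on each cube gives
$$f(x)=\mathrm{Re}\sum_{\alpha\in\mathbb N_0^n}\frac{(ix)^\alpha}{\alpha!}f_\alpha(x),\qquad f_\alpha(x)=\sum_ke^{i\langle k,x\rangle}\int_{Q_k}(\xi-k)^\alpha g\,d\mu.$$
By Cauchy–Schwarz, $f_\alpha\in\mathcal B[\mathbb Z^n]$. Cover the possible $f_\alpha$ using (4) with $y=2^{-|\alpha|}$. Since $\Omega$ is bounded, the weighted radii sum to $C\varepsilon$, and the entropies sum to $Cm$. Thus $\mathcal H(C\varepsilon)\lesssim M^*(\varepsilon)$. Finally, $M^*(\varepsilon/C)\le C^bM^*(\varepsilon)$. ∎

*Proof of the upper bound in Theorem 2.* Combine Lemmas 3 and 4. ∎

*Proof of the upper bound in Theorem 1.* We check the hypothesis of Lemma 4 for $M=2(m^{(q)})^*$, which equals its own envelope. Let $N=|A|>M(\delta)$. We may assume that $\lambda_k>0$ on $A$, since otherwise a singleton has price zero.

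Fewer than $N/2$ points have $\lambda_k\ge\delta^2$. So for some $i\ge0$ the set
$$A'=\{k\in A:4^{-i-1}\le\lambda_k/\delta^2<4^{-i}\}$$
has at least $N/(4(i+1)^2)$ points. With $\delta'=\delta(2(i+1)^2)^{1/a}$, this exceeds $m^{(q)}_{\delta'}$. Hence $\kappa(A')^q<4^{i+1}(\delta'/\delta)^2$. Lemma 2, with $2<q'<q$, gives a block whose price is at most
$$C\,2^{-i(1-q'/q)}(i+1)^C\,\delta/\sqrt N\lesssim\delta/\sqrt N.\qquad∎$$

## 4 Lower bounds based on random Riesz products

Fix an even smooth probability density $\psi$, supported in the unit ball, with $\hat\psi\ge0$. The function $\Psi(x)=\sum_{j\ge0}4^{-j}\psi(2^jx)$ is bounded and supported in the unit ball. Its Fourier transform $\omega=\hat\Psi$ is comparable to $(1+|\xi|)^{-n-2}$.

Riesz products were used for entropy bounds in [8]. The idea of combining a second moment computation with a concentration argument is due, for hyperbolic crosses, to [11]. The following version for random signs allows arbitrary frequencies and weights.

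**Lemma 5.** *Let $(z_j)_{j\in J}$ be $m$ points of $\mathbb Z^n$, possibly repeated. Let $t_j\ge1/2$ and $\lambda_{z_j}\ge t_j\eta^2>0$. Suppose that for all $p\ge1$,*
$$\sum_{I\subset J,\ |I|=p+1}\frac{(\max_{j\in I}t_j)^2}{\prod_{j\in I}t_j}\ \mathbb E\,\omega\Big(\sum_{j\in I}\pm z_j\Big)\le D^pm,\tag{5}$$
*where the signs are independent and uniform. Then $\mathcal H(c\eta\sqrt m)\ge cm$, with $c$ depending also on $D$.*

*Proof.* Let $\phi_z(x)=\lambda_z^{-1}\int_{Q_z}\cos\langle x,\xi\rangle\,d\mu$. Choose an even probability measure $\nu$ with a smooth density supported in $\Omega$, such that $\hat\nu\ge0$ everywhere and $\hat\nu\ge1/2$ on $Q_0$. Then $\int\phi_z\cos\langle z,x\rangle\,d\nu\ge1/4$.

Fix $0<\theta\le1/64$ with $\theta^2D\le1/2$. For a uniformly random $e\in\{\pm1\}^J$ put
$$f_e=\sum_je_j\sqrt{t_j}\,\phi_{z_j},\qquad R_e(x)=\prod_j\Big(1+\frac{\theta e_j}{\sqrt{t_j}}\cos\langle z_j,x\rangle\Big),\qquad Z=\int R_e\,d\nu.$$
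Then $R_e\ge0$ and $\mathbb ER_e(x)=1$. Let $n_z$ be the multiplicity of $z$. By (5) with $p=1$ we have $\sum n_z^2\lesssim m$, so Proposition 1 gives
$$\|f_e\|_{\mathcal H_K}^2\le\eta^{-2}\sum_zn_z^2\lesssim m/\eta^2.\tag{6}$$

Let $R^{(j)}$ be the product without its $j$-th factor. Then $\sqrt{t_j}\int\phi_{z_j}(R_e-1)\,d\nu=e_jV_j+W_j$, where
$$V_j=\theta\int\phi_{z_j}\cos\langle z_j,x\rangle R^{(j)}d\nu,\qquad W_j=\sqrt{t_j}\int\phi_{z_j}(R^{(j)}-1)\,d\nu.$$
Neither term depends on $e_j$. We have $\mathbb EV_j\ge\theta/4$ and $|V_j|\le2\theta Z$. By orthogonality of Walsh functions,
$$\mathbb EW_j^2=t_j\sum_{\emptyset\ne I\not\ni j}\ \prod_{i\in I}\frac{\theta^2}{t_i}\ \Big(\int\phi_{z_j}\prod_{i\in I}\cos\langle z_i,x\rangle\,d\nu\Big)^2.$$
The integral is an average of $\hat\nu(\xi+\sum_I\pm z_i)$ over signs and over $\xi\in Q_{z_j}$. Its square is therefore $\lesssim\mathbb E\,\omega(\sum_{I\cup\{j\}}\pm z_i)$. By (5),
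$$\sum_j\mathbb EW_j^2\lesssim m\sum_{p\ge1}(p+1)(\theta^2D)^p\lesssim\theta^2m.$$

Now fix $g\in C(\Omega)$ such that $S=\{e:\|f_e-g\|_\infty\le\theta m/32\}$ is nonempty. Let $d(e)$ be the Hamming distance from $e$ to $S$, attained at $e'$. Integrate the identity $f_e=g+(f_{e'}-g)+(f_e-f_{e'})$ against $(R_e-1)\,d\nu$ and take expectations. The term with $g$ vanishes, and we get
$$\frac{\theta m}4\le\frac{\theta m}{16}+4\theta\,\mathbb E[dZ]+C\theta\sqrt{m\,\mathbb Ed}.$$
For fixed $x$, $R_e(x)$ is the density of a product measure on $\{\pm1\}^J$. It can be coupled with the uniform measure so that each coordinate differs with probability at most $\theta$. Hence $\mathbb E[dZ]\le\mathbb Ed+\theta m$. It follows that $m/8\le4\,\mathbb Ed+C\sqrt{m\,\mathbb Ed}$, so $\mathbb Ed\ge cm$.

McDiarmid's inequality [20] now gives $\mathbb P(S)\le\exp(-2(\mathbb Ed)^2/m)\le e^{-cm}$. So at least $e^{cm}$ balls of radius $\theta m/32$ are needed to cover all the $f_e$. Rescaling by (6) finishes the proof. ∎

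*Proof of the lower bound in Theorem 1.* Let $\lambda_k\kappa(A)\ge\varepsilon^2$ on $A$. Put $m=|A|$, $\eta^2=\varepsilon^2/m$ and $t_j=t=m/\kappa(A)$. By (1), $t\ge1/2$. The definition of $\kappa$ gives $T_p(A)\le m(pt)^{2p-2}$ for all $p\ge1$.

For fixed signs, the number of ordered $(p+1)$-tuples in $A$ with a given signed sum is at most
$$\int\Big|\sum_{k\in A}e^{i\langle k,x\rangle}\Big|^{p+1}dx\le\sqrt{T_1(A)T_p(A)}\le m(pt)^{p-1}.$$
Since $\omega$ is summable over $\mathbb Z^n$, the left side of (5) is $\lesssim m\,p^{p-1}/(p+1)!\le e^pm$. Lemma 5 gives $\mathcal H(c\varepsilon)\ge cm$. ∎

## 5 Lower bounds for unimodal spectra

In this section $s_0,s_1,\dots$ and $s_k$ denote independent random variables, uniform on $\{\frac12\le|s|\le1\}$.

**Lemma 6.** *Let $E\in\mathfrak E$.*

*(a) If $0<|x|\le1$ and $u\ge1$, then $\{\xi\in E:|\langle\xi,x\rangle|\le u\}$ lies in some $E'\in\mathfrak E$ with $v(E')\lesssim v(E)\,u/h_E(x)$.*

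*(b) For all $k_1,\dots,k_p$,*
$$\sum_{k_0\in E\cap\mathbb Z^n}\mathbb E\,\omega\Big(\sum_{i=0}^ps_ik_i\Big)\lesssim\frac1{\max\{1,\|k_1\|_E,\dots,\|k_p\|_E\}}.$$

*Proof.* (a) Take $E'=\{\|\xi\|_E^2+\langle\xi,x\rangle^2/u^2\le2\}$. Then $v(E')=2^{n/2}v(E)(1+h_E(x)^2/u^2)^{-1/2}$.

(b) For fixed $s_0$ and $y$, the points $s_0k_0+y$ are $\frac12$-separated and have Euclidean norm at least $\|y\|_E-1$. So the sum of $\omega$ over them is $\lesssim(1+\|y\|_E)^{-2}$. Put $y=\sum_{i\ge1}s_ik_i$ and integrate in one variable $s_i$. As a function of that variable, $\|y\|_E\ge|s_i-s^*|\,\|k_i\|_E$ for some $s^*$. The integral is therefore at most $2/\|k_i\|_E$. ∎

The next two lemmas concern finite sets $A$ which satisfy, for some $t\ge1$,
$$|A\cap E|\le4t\,r_t(E)\qquad\text{for all }E\in\mathfrak E.\tag{7}$$

**Lemma 7.** *Under (7), for all $p\ge1$,*
$$\sum_{k_0,\dots,k_p\in A}\mathbb E\,\omega\Big(\sum_{i=0}^ps_ik_i\Big)\le(Cp)^p\,t^{p-1}|A|.$$

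*Proof.* The case $p=1$ follows from Lemma 6(b), so let $p\ge2$. Choose $E\in\mathfrak E$ maximizing $|A\cap E|^{2np}/v(E)$, and put $P=A\cap E$, $v=v(E)$. Then
$$|A\cap E'|\le|P|\,(v(E')/v)^{1/(2np)}\qquad(E'\in\mathfrak E).\tag{8}$$
It suffices to bound the part $\Sigma$ of the sum with $k_0\in P$ by $(Cp)^pt^{p-1}|P|$. Indeed, by symmetry the tuples meeting $P$ contribute at most $(p+1)\Sigma$, and we can then repeat the argument with $A\setminus P$.

Put $\rho=(1+v/|P|)^{1/(4n^2+1)}$, $F=A\cap\rho E$ and $X=|P|\rho^{1/(2p)}$. By (8), $|F|\le X$. By (8) and Lemma 6(b), the tuples not contained in $F$ contribute to $\Sigma$ at most
$$C\sum_{j\ge0}|P|^p(2^{j+1}\rho)^{1/2}(2^j\rho)^{-1}\lesssim|P|^p\rho^{-1/2}.$$

The other tuples contribute $\int g_Pg_F^p\,\Psi\,dx$, where $g_F(x)=\sum_{k\in F}\chi(\langle k,x\rangle)$ and $\chi(u)=\mathbb E\cos(s_0u)$. Note that $|\chi(u)|\le\min\{1,4/|u|\}$. For $|x|\le1$ and $u\ge1$, Lemma 6(a) and (8) give
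$$|\{k\in F:|\langle k,x\rangle|\le u\}|\lesssim X\,(u/h_E(x))^{1/(2np)}.$$
Summing over dyadic $u$, we get $|g_F(x)|\lesssim Xh_E(x)^{-1/(2np)}$.

Where $h_E(x)>\rho^{4n}$, this gives $|g_F|^{p-1}\le(CX)^{p-1}/\rho$. Moreover $\int|g_Pg_F|\Psi\lesssim X$, by Cauchy–Schwarz and the case $p=1$. The region $h_E(x)\le\rho^{4n}$ has volume $\lesssim\rho^{4n^2}/v\lesssim1/(\rho|P|)$, and there $|g_Pg_F^p|\le|P|X^p$. Altogether,
$$\Sigma\le C^p|P|^p\rho^{-1/2}.$$
Finally, put $y=|P|/t$. By (7), $y\le4\log(e+y)+4\log(1+v/|P|)$, so $y\lesssim1+\log\rho$. Hence $y^{p-1}\rho^{-1/2}\le(Cp)^p$. ∎

To combine different values of $t$ without loss, we need a covering lemma of Vitali type.

**Lemma 8.** *Assume (7) and let $0<\delta<1$. Call $E\in\mathfrak E$ $\delta$-heavy if $|A\cap E|\ge\delta t\,r_t(E)$. There are ellipsoids $E_i^*\in\mathfrak E$ with $\sum_ir_t(E_i^*)\lesssim\delta^{-2}|A|/t$ such that every $\delta$-heavy ellipsoid lies in one of them.*

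*Proof.* Write $r=r_t$. Call a heavy $E$ *fresh* if at least half of $A\cap E$ lies outside the ellipsoids chosen so far. As long as possible, choose a fresh $E_i$ with the largest value of $\lceil r(E_i)\rceil$. The sets $P_i$ of newly covered points are disjoint, and $|P_i|\ge\delta t\,r(E_i)/2$. Hence $\sum r(E_i)\le2|A|/(\delta t)$. The ellipsoids $E_i^*=(e^{r(E_i)}/\delta)^{C_1}E_i$, with $C_1$ a large constant, thus satisfy the required bound.

Suppose that a heavy $E$ lies in none of them. Consider the $E_i$ chosen while $E$ was fresh. They satisfy $r(E)\le2r(E_i)$, and together they cover at least $\delta t/2$ points of $A\cap E$. Let $\rho_i$ be the least number with $E\subset\rho_iE_i$. Then $\rho_i>(e^{r(E_i)}/\delta)^{C_1}$.

There is $x$ with $h_{E_i}(x)=1$ and $h_E(x)=\rho_i$, and necessarily $|x|\le1$. By Lemma 6(a),
$$|A\cap E\cap E_i|\lesssim v(E)/\rho_i\le te^{2r(E_i)}/\rho_i\le t\rho_i^{-1/2}.$$
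Centered ellipsoids $E\subset E'$ satisfy $E'\subset(v(E')/v(E))E$. Since $v(E)\gtrsim\delta t$, we have $v(E_i)/v(E)\le\rho_i$, and therefore $E_i\subset\rho_i^nE$. So the sets $P_i$ with $\lceil\log\rho_i\rceil=R$ lie in $e^{nR}E$. For such $R$ we have $r(E)\le R$, so by (7) there are $\lesssim R/\delta$ of these sets. Consequently
$$\delta t\lesssim\frac t\delta\sum_{R\ge C_1(1+\log(1/\delta))}Re^{-R/2},$$
which is false for large $C_1$. ∎

*Proof of the lower bound in Theorem 2.* Let $A$ be $\varepsilon$-scattered and $\eta^2=\varepsilon^2/|A|$.

*Step 1: levels.* Let $t=2^l$ decrease from a value above $|A|$ down to $2$. At level $t$, as long as some $E\in\mathfrak E$ contains more than $2t\,r_t(E)$ of the remaining points, remove those points. Keep only the subset $P$ of them on which $\lambda_k>t\eta^2$. Since $A$ is scattered, $P$ contains at least half of the removed points, and
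$$P\subset E,\qquad|P|>t\,r_t(E).\tag{9}$$
Let $A_t$ be the union of these pieces, and let $A_1$ be the final remainder. Each $A_t$ satisfies (7), and $\lambda_k\ge t\eta^2$ on $A_t$. Also $\sum|A_t|\ge|A|/2$. Put $t_k=t$ for $k\in A_t$.

*Step 2: separation of levels.* Let $l_0\ge4$ be a large constant. Retain only the levels $2^l$ with $l$ in the residue class modulo $l_0$ that carries the most points. For $i\in l_0\mathbb N$ put $\delta_i=2^{-i/4}$, so that $\sum\delta_i\le1$.

For each retained $t$ and each such $i$, delete from $A_{2^{-i}t}$ all points lying in an ellipsoid that is $\delta_i$-heavy for the original set $A_t$. We have $r_{2^{-i}t}\le(1+i)r_t$. So by Lemma 8 and (7), this deletes $\lesssim(1+i)2^{-i/2}|A_t|$ points. For large $l_0$, the set $J$ of survivors has size $m\gtrsim|A|$. If $E'\in\mathfrak E$ contains a survivor of level $t'$, then
$$|A_t\cap E'|<\delta_i\,t\,r_t(E')\qquad\text{for }t=2^it',\ i\in l_0\mathbb N.\tag{10}$$

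*Step 3: counting relations.* We claim that for all $p\ge1$,
$$\sum_{I\subset J,\ |I|=p+1}\frac{(\max_{k\in I}t_k)^2}{\prod_{k\in I}t_k}\ \mathbb E\,\omega\Big(\sum_{k\in I}s_kk\Big)\le C^pm.\tag{11}$$
By Lemma 7, the sets $I$ inside one level $t$ contribute at most $(Cp)^p|A_t|/(p+1)!\le C^p|A_t|$.

Any other $I$ has the form $\{k_0\}\cup I'$. Here $k_0$ has the largest level $t>1$ and lies in a piece $P\subset E$ as in (9), while $I'$ contains a point of lower level. Let $R\ge0$ be the least integer with $I'\subset e^RE$. Let $t'=2^{-i}t$ be the lowest level of a survivor in $e^RE$. By (9) and (10),
$$r_t(E)<\delta_i\,(r_t(E)+nR).$$
Hence $r_t(E)\lesssim R$ and $i\lesssim R$, so $r_{t'}(e^RE)\lesssim R$. Using (7) at level $t'$ and (10) at the higher levels, we obtain
$$\sum_{k\in J\cap e^RE}\frac1{t_k}\le5\,r_{t'}(e^RE)\lesssim R.$$
Now sum over $k_0\in P$ by Lemma 6(b), and then over $I'$. The total contribution of the piece $P$ is at most
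$$Ct\sum_{R\ge1}\frac{(CR)^p}{p!}e^{-R}\le C^pt\le C^p|P|.$$
This proves (11).

*Step 4: moving the frequencies.* The $s_k$ are symmetric, so (11) remains true with independent signs inserted. Multiply by $(2C)^{-p}$ and sum over $p$. This yields one realization of $(s_k)$ for which the sign-averaged sums are at most $(2C)^pm$ for all $p$.

The set $s_kQ_k$ meets at most $2^n$ cubes. By (2), one of them, $Q_{z_k}$, has $\lambda_{z_k}\ge t_k\eta^2/(2^n\varkappa)$. Since $|z_k-s_kk|\le\sqrt n$, replacing $s_kk$ by $z_k$ changes each value of $\omega$ by a factor $\lesssim p^{n+2}$. Thus (5) holds, and Lemma 5 gives $\mathcal H(c\varepsilon)\ge c|A|$. ∎

## Appendix A Growth rates

Let $h$ be a regular rate with exponent $r$, and choose $a<r<b$. Suppose that $M$ is non-increasing, vanishes for large arguments, and satisfies $M\ll h$. Potter's bounds for slowly varying functions give, for some $c>0$,
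$$M(\delta)\min\{(\delta/\varepsilon)^a,(\delta/\varepsilon)^b\}\ll h(\varepsilon)\min\{\delta/\varepsilon,\varepsilon/\delta\}^c\tag{12}$$
uniformly in $\delta$. In particular $M^*\ll h$. Each of $\mathcal H(\varepsilon)$, $M_\varepsilon$ and $m_\varepsilon^{(q)}$ is non-increasing and, if finite somewhere, vanishes for large arguments.

*Proof of Corollary 2.* If $M_\varepsilon\asymp h$, use Theorem 2 and (12). Conversely, let $\mathcal H\asymp h$. The lower bound gives $M_\varepsilon\ll h$, and the upper bound gives $M^*\gg h$. By (12), $M_\delta\gg h(\varepsilon)$ for some $\delta$ within a constant factor of $\varepsilon$. Monotonicity then gives $M_\varepsilon\gg h$. ∎

*Proof of Corollary 1.* Theorem 1 always gives $\mathcal H(\varepsilon)\gg m_\varepsilon$. Write $\kappa=\kappa(A)$.

(a) It suffices to show $m^{(3)}_\varepsilon\ll h$. Let $\lambda_k\kappa^3\ge\varepsilon^2$ on $A$, and suppose $|A|\ge h(\varepsilon)$. Then $A\subset\Lambda_\delta$ with $\delta=\varepsilon\kappa^{-3/2}$, and $m_\delta\ll\kappa^3h(\varepsilon)$ by (12). One of the structured sets $S$ covering $\Lambda_\delta$ contains at least $|A|/L$ points of $A$. Plünnecke's inequality [15] gives $|pS|\le L^p|S|$ for the $p$-fold sumset, so by Cauchy–Schwarz
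$$T_p(A)\ge(|A|/L)^{2p}/(L^{p+1}m_\delta).$$
Taking $p$ of order $\log(e\,m_\delta/|A|)$, we get $\kappa\ll\log(e\,m_\delta/|A|)\ll\log\kappa$. So $\kappa\ll1$ and $|A|\le m_\delta\ll h(\varepsilon)$.

(b) For $A\subset\Lambda_\varepsilon$, Theorem 1 and (12) give
$$|A|\lesssim\mathcal H(c\varepsilon\sqrt\kappa)\ll\kappa^{-a/2}m_\varepsilon.\tag{13}$$
If $|A|\ge\beta m_\varepsilon$, then $\kappa$ is bounded, so $T_2(A)\ge c_\beta|A|^3$ by (1). The Balog–Szemerédi–Gowers theorem [15] gives $S\subset A$ with $|S|\ge c'_\beta|A|$ and $|S+S|\le C_\beta|S|$. Start with $A=\Lambda_\varepsilon$, remove $S$, and repeat a bounded number of times.

(c) The kernels $K_s$ have the same level sets as $K$, so necessity is (13) applied to $K_s$. For sufficiency take $s>\max\{1,3L\}$. Let $\lambda_k^s\kappa^3\ge\varepsilon^{2s}$ on $A$, with $|A|\ge h(\varepsilon)$. Then $A\subset\Lambda_\delta$ with $\delta=\varepsilon\kappa^{-3/(2s)}$, and $m_\delta\ll\kappa^{3/s}h(\varepsilon)$. The hypothesis gives $\kappa\ll\kappa^{3L/s}$. So $\kappa\ll1$, and we conclude as in (a). ∎

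## Appendix B Application I: arithmetic spectra

The following three kernels have the same eigenvalues on the torus.

**Theorem 3.** *Let $\gamma>1/2$ and $K(x,y)=\sum_{j\ge1}j^{-2\gamma}\cos(k_j(x-y))$ on $[-\pi,\pi]$. Then*
$$\mathcal H(\varepsilon)\asymp\varepsilon^{-1/\gamma}\cdot\begin{cases}1,&k_j=j,\\ (\log\log\frac1\varepsilon)^{1/(2\gamma)},&k_j\text{ is the }j\text{-th prime},\\ (\log\frac1\varepsilon)^{1/(2\gamma)},&k_j=j^2.\end{cases}$$

*Proof.* Put $\ell(m)=\log(e+k_m/m)$ and $A_m=\{k_1,\dots,k_m\}$. For squares, the divisor bound gives $T_2(A_m)\lesssim m^{5/2}$. For primes up to $N$, the sieve bound [21, Ch. 3] says that a difference $u\ge1$ occurs $\lesssim\frac u{\varphi(u)}\frac N{\log^2N}$ times, which gives $T_2(A_m)\lesssim m^3/\log m$. By (1), $\kappa(A_m)\gtrsim\ell(m)$ in all three cases. Theorem 1 gives the lower bounds.

For the upper bounds, let $A$ be $\varepsilon$-scattered with $|A|=m$, and write $\varepsilon^2=Lm^{-2\gamma}\ell(m)$. By Theorem 2 and (12), it suffices to show that $L\lesssim1$. Assume $L\ge1$.

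For $i\ge-1$, consider the points of $A$ whose index lies in $(2^{i-1}m,2^im]$. They satisfy $k\lesssim4^ik_m$ and $\lambda_k\le t_i\eta^2$, where $t_i=2^{-2\gamma(i-1)}m/(L\ell(m))$. There are none if $t_i<1$, and otherwise there are at most $t_i\log(e+C4^ik_m/t_i)$. At least $3m/4$ points have index above $m/4$. Summing over $i$ gives $m\lesssim m(1+\log L)/L$, so $L\lesssim1$. ∎

This also justifies Remark 1. For squares, $m^{(q)}_\varepsilon\gg\varepsilon^{-1/\gamma}(\log\frac1\varepsilon)^{q/(2\gamma)}$, so the lower bound of Theorem 1 fails for $q>1$.

For the upper bound, take $K=\sum_{j\le m}\cos(3^j(x-y))$. Sidon's inequality $\|\sum z_j\cos3^jx\|_\infty\gtrsim\sum|z_j|$ gives $\mathcal H(c\sqrt m)\ge cm$. By (1), $m^{(q)}_\delta$ is at most $m$ and vanishes for $\delta^2>(2\sqrt m)^q$. For $q<2$ its envelope at $c\sqrt m$ is therefore $o(m)$.

## Appendix C Application II: mixtures of ridge kernels

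Let $\gamma>1/2$, and let $\mathsf k(u)=\int\cos(tu)(1+t^2)^{-\gamma}dt$ be a Matérn profile. Consider
$$K(x,y)=\int_{\mathbb S^{n-1}}\mathsf k(\langle x-y,w\rangle)\,d\tau(w).$$
We assume that $\tau$ is Ahlfors regular of dimension $d>0$: a cap of radius $\delta\le1$ centered on its support has measure comparable to $\delta^d$. Put $r=2(1+d)/(2\gamma+d)$.

**Theorem 4.** *We have $m_\varepsilon\asymp\varepsilon^{-r}$. Suppose that, for some $c_0>0$, the $\delta$-neighborhoods of linear subspaces of dimension $\lfloor d\rfloor+1$ have $\tau$-measure $O(\delta^{c_0})$, uniformly. Then*
$$\mathcal H(\varepsilon)\asymp\varepsilon^{-r}\big(\log\tfrac1\varepsilon\big)^{r/2}.$$

The hypothesis holds whenever $d$ is not an integer, with $c_0=d-\lfloor d\rfloor$. It also holds for arc length on a small circle of $\mathbb S^2$, with $c_0=1/2$. For a great circle, Corollary 1(a) gives $\mathcal H(\varepsilon)\asymp\varepsilon^{-r}$. So curvature alone produces the logarithm.

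*Proof.* The spectral measure is the image of $(1+t^2)^{-\gamma}dt\,d\tau(w)$ under $(t,w)\mapsto tw$. It satisfies (2) with $\varkappa=2$.

By regularity, $\lambda_k\lesssim(1+|k|)^{-2\gamma-d}$, and there are $\lesssim R^{1+d}$ points with $|k|\le2R$ and $\lambda_k>0$. For large $R$, the cubes with $R\le|k|\le2R$ have total mass $\gtrsim R^{1-2\gamma}$. So this shell contains a set $A$, of size $m$ comparable to $R^{1+d}$, on which $\lambda_k\ge\delta^2:=cR^{-2\gamma-d}$. These facts give $m_\varepsilon\asymp\varepsilon^{-r}$.

*Lower bound.* Let $j=\lfloor d\rfloor+2$; the hypothesis forces $j\le n$. Let $\ell$ be the $j$-th largest semi-axis of $E\in\mathfrak E$. Then $E$ lies within distance $\ell$ of a subspace of dimension $j-1$. Comparing masses gives $|A\cap E|\lesssim m(\ell/R)^{c_0}$. Hence $|A\cap E|\ge m/\log m$ implies
$$v(E)\ge\ell^j\ge R^{j-o(1)}\ge m^{1+c}$$
for some $0<c\le1$. It follows that $A$ is $t$-thin for all $t\ge m/(c\log m)$. So $A$ is $\delta\sqrt{c\log m}$-scattered, and $M_\varepsilon\gg\varepsilon^{-r}(\log\frac1\varepsilon)^{r/2}$.

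*Upper bound.* Let $A$ be $\varepsilon$-scattered with $|A|=m\ge\varepsilon^{-r}$, where $\varepsilon$ is small. Since $\lambda_k\ge\varepsilon^2/m$ on $A$, the set lies in a ball of radius $O(m/\varepsilon^2)$. Apply thinness to this ball with $t=m/(C\log(m/\varepsilon))\ge1$. At least half of $A$ must then have $\lambda_k>\varepsilon^2/(C\log(m/\varepsilon))$. Hence $m\ll\varepsilon^{-r}\log^{r/2}(m/\varepsilon)$, so $M_\varepsilon\ll\varepsilon^{-r}(\log\frac1\varepsilon)^{r/2}$. Corollary 2 completes the proof. ∎
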